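# Randomized Learning in Convex-Concave Min-Max Stackelberg Games: The Dimension Exponent Is 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth convex-concave min-max games can be solved with a number of gradient queries that is independent of the dimension. Goktas, Zhao and Greenwald give rates of the same kind for min-max Stackelberg games, assuming access to optimal KKT multipliers. We ask what remains without that access. We consider Euclidean games with known constraints, a convex value function, bounded multipliers, and a Lipschitz and smooth Lagrangian. If the outer player has $n$ variables and $n^{-1/16}\le\varepsilon\le c/\log n$, we show that every randomized algorithm needs $\tilde\Omega(n^{1/4}\varepsilon^{-5/2})$ first-order queries to find an $\varepsilon$-optimal outer strategy. This holds even with bilinear constraints. We also show that a randomized form of nested gradient descent ascent needs only $\tilde O(n^{1/4}\varepsilon^{-3})$ queries. Thus, among bounds polynomial in $1/\varepsilon$, the optimal exponent of $n$ is exactly $1/4$.

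## 1 Introduction

Min-max games, that is, problems of the form $\min_{x\in X}\max_{y\in Y}f(x,y)$, are a basic model in robust and adversarial learning. When $f$ is smooth and convex-concave, their first-order complexity in high dimension is $\Theta(1/\varepsilon)$ [4, 5].

In a **min-max Stackelberg game** [2], the outer player's strategy also restricts the inner player's options. The outer player minimizes the **value function**
$$V(x)=\max_{y\in Y:\;g(x,y)\ge 0}f(x,y).$$
Fisher markets are the standard example. There, $g$ consists of bilinear budget constraints and $V$ is convex.

Goktas, Zhao and Greenwald [1] analyze no-regret dynamics in these games. They obtain the rate $O(1/\varepsilon^3)$ for nested gradient descent ascent (GDA), treating the inner player's KKT multipliers as computable in constant time. They obtain $O(1/\varepsilon^2)$ for a simultaneous dynamic that receives the equilibrium multipliers from a **Lagrangian oracle**. Neither rate involves the dimension.

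In this paper, we charge an algorithm for everything it learns about $f$, and ask how far these rates can be improved or extended. One might expect multipliers to be cheap, since $V(x)$ can be computed to accuracy $\varepsilon$ with $O(\varepsilon^{-1/2})$ queries. However, an accurate value need not come with a useful descent direction. In our examples, each new direction stays hidden until an inner problem has been solved to accuracy roughly $\varepsilon/\sqrt n$.

For games satisfying Assumption 2.1 below, we prove the following.

- For $n^{-1/16}\le\varepsilon\le c/\log n$, randomized algorithms need $\tilde\Omega(n^{1/4}\varepsilon^{-5/2})$ queries. The hard games have polynomially many bilinear constraints.
- At $\varepsilon=c/\log n$, they need $\tilde\Omega(n^{1/4})$ queries even when $V$ is linear.
- A smoothed version of nested GDA needs $\tilde O(n^{1/4}\varepsilon^{-3})$ queries, for all $n$ and $\varepsilon\in(0,1)$.

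The rate $1/\varepsilon^3$ therefore survives at the price of a factor $n^{1/4}$, up to logarithms. No power of $1/\varepsilon$ can buy a smaller power of $n$. We do not close the remaining gap of $\varepsilon^{-1/2}$.

**Related Work.** Games with convex $V$ are studied in [2, 3], where the stated rates have no explicit dependence on the dimension. Without convexity of $V$, the problem is NP-hard [6]. Recent query lower bounds for min-max problems concern stationary points of non-convex objectives [7, 8]. We know of no published dimension-dependent lower bound for the smooth convex class considered here.

Two earlier results are closest to ours. Risteski and Li [9] show that, in high dimension, evaluation errors of order $\varepsilon^2/\sqrt n$ are the threshold for zeroth-order convex optimization, up to logarithms. Our algorithm works at that accuracy. Their errors are adversarial, whereas our oracle is exact. Chen, Xu and Zhang [10] hide the gradient of a general-sum bilevel problem behind a slow lower-level problem. We use this idea in a zero-sum game, where the values of $V$ cannot be hidden.

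Our construction also borrows Nemirovski's maximum of shifted coordinates [11], the chains with flat links of Woodworth and Srebro [12], the idea of a wall from Bubeck et al. [13], and Fourier features [14]. Placing an inner chain between consecutive outer coordinates is familiar from non-convex minimax bounds [15]. The main new ingredient is Lemma 3.4, which turns rapidly varying functions into value functions of smooth games with bounded multipliers.

## 2 Mathematical Preliminaries

**Notation.** Norms are Euclidean, or the induced operator norms. We write $B$ for the unit ball of $\mathbb R^n$, $[k]=\{1,\dots,k\}$, and $\Pi$ for projection. The constants $c$, $C$ and those in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. A tilde hides logarithmic factors. We fix a $C^\infty$ function $\theta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$.

**Game Definitions.** The Lagrangian of a game $(X,Y,f,g)$ is $\mathcal L_x(y,\lambda)=f(x,y)+\langle\lambda,g(x,y)\rangle$. A strategy $x$ is **$\varepsilon$-optimal** if $V(x)\le\min V+\varepsilon$. A feasible pair $(x,y)$ is an **$(\varepsilon,\varepsilon')$-Stackelberg equilibrium** if $V(x)-\varepsilon'\le f(x,y)\le\min V+\varepsilon$. Its first component is then $(\varepsilon+\varepsilon')$-optimal. The **asymmetric regret** of $x_1,\dots,x_S$ is $\frac1S\sum_jV(x_j)-\min V$. A constraint is **bilinear** if it is affine in each player's strategy separately.

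**Assumptions.**

**Assumption 2.1.** $X=B$. The set $Y$ and a set $\Lambda\ni0$ of non-negative multipliers are compact convex subsets of unit balls. Moreover:

1. For every $x$, Slater's condition holds and $V(x)=\min_{\lambda\in\Lambda}\max_{y\in Y}\mathcal L_x(y,\lambda)$.
2. The objective and all constraints are $C^1$, convex in $x$ and concave in $y$.
3. For every $\lambda\in\Lambda$, the gradient of $(x,y)\mapsto\mathcal L_x(y,\lambda)$ is bounded by $1$ and is $1$-Lipschitz on $X\times Y$. Also $\|\nabla_xg\|\le1$.
4. $V$ is convex.

We assume Part 4 directly, as do [3] and the revised version of [2]. In [1] it is derived from joint convexity of $(\mu,x)\mapsto\mu g_k(x,y)$ on $\mathbb R_+\times X$. That condition rules out dependent strategy sets. Applied to $(1,x)$ and $(0,x')$, it gives $g_k((1-s)x+sx',y)\le g_k(x,y)$ for $0\le s<1$, so $g_k$ is constant in $x$.

**First-Order Algorithms.** An algorithm knows $X,Y,g$ and $\Lambda$. A **query** at $(x,y)\in X\times Y$ returns $f(x,y)$ and $\nabla f(x,y)$ exactly. Randomization and all other computation are free.

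## 3 Lower Bounds for Learning Dynamics

### 3.1 Main Results

**Theorem 3.1.** *There is $c>0$ such that the following holds for all large $n$ and all $\varepsilon\in[n^{-1/16},c/\log n]$. There are $Y,g,\Lambda$ and a distribution over objectives, all satisfying Assumption 2.1, on which every randomized algorithm making at most*
$$c\,n^{1/4}\varepsilon^{-5/2}(\log n)^{-11/4}$$
*queries outputs an $\varepsilon$-optimal strategy with probability at most $1/10$. The objectives do not depend on $x$, and the constraints are bilinear. The number of constraints and the dimension of $Y$ are polynomial in $n$.*

The dependence on $n$ is not caused by curvature of $V$.

**Theorem 3.2.** *For $\varepsilon=c/\log n$ and a budget of $c(n/\log n)^{1/4}$ queries, the conclusion of Theorem 3.1 holds with games whose value functions are linear.*

Since $V$ is convex, play with asymmetric regret at most $\varepsilon$ has an $\varepsilon$-optimal average [1]. This gives the following.

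**Corollary 3.3.** *In the games of Theorem 3.1, any dynamic that stays within the stated query budget has asymmetric regret above $\varepsilon$ with probability at least $9/10$.*

A Lagrangian oracle removes this obstacle. Suppose $\lambda^*\in\Lambda$ minimizes $\min_x\max_y\mathcal L_x(y,\lambda)$. Then $\max_y\mathcal L_x(y,\lambda^*)$ dominates $V$ and has the same minimum. Nemirovski's prox method [4] therefore finds an $\varepsilon$-optimal strategy with $O(1/\varepsilon)$ queries in any dimension.

The construction has three parts. All proofs are in Appendix A.

### 3.2 Encoding the Outer Strategy

Let $W$ be a closed unit ball, possibly $\{0\}$. A $C^2$ function $F$ on $2B\times W$ is **$\sigma$-regular** if
$$\|\nabla_x^a\nabla_w^bF\|=O(\sigma^{1-a})\qquad\text{for }a+b\le2.$$
Such a function may have curvature $1/\sigma$ in $x$. We use the constraints to make the inner player write down a copy of $x$ magnified by $1/\sigma$. As a function of that copy, $F$ has small curvature.

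**Lemma 3.4.** *Let $\sigma\in(0,1]$ and let $F$ be $\sigma$-regular with $\|\nabla_w^2F\|\le\sigma/2$. Let $H$ be $C^2$ and $\sigma$-strongly convex on $W$, with $\|\nabla H\|,\|\nabla^2H\|=O(1)$. There is a game with $O(n^3/\sigma)$ bilinear constraints whose value function is*
$$x\mapsto\max_{w\in W}\,[F(x,w)-H(w)].$$
*It satisfies Assumption 2.1, apart from Part 4, with $O(1)$ in place of the unit bounds. Its inner strategy is $(z,w,\tau)$, where $\dim z=O(n^3/\sigma)$ and $\tau\in[0,1]$. Its objective is*
$$\chi(z)F(D(z),w)-H(w)+f_0(z,\tau).$$
*Here $\|D(z)\|<2$, and $D$ is smooth near the support of $\chi$. The objects $Y,g,\Lambda,\chi,D,f_0$ depend only on $n,\sigma$ and $W$.*

A query to this game thus reveals only local information about $H$ at $w$ and about $F$ at $(D(z),w)$. We call $D(z)$ the **decoded point**.

### 3.3 Locks

A lock hides a function of size $\sigma$ for about $\sigma^{-1/2}$ queries. Take an even **length** $T$ with $2\le T\le1/(20\sqrt\sigma)$, and orthonormal vectors $u_0,\dots,u_T$. Put $\gamma=T^{-3/2}/40$. Let $\kappa$ be a $C^\infty$ function that vanishes on $[-\gamma,\gamma]$ and satisfies $0\le\kappa''\le1$ and $\kappa(s)\ge\frac12(|s|-2\gamma)_+^2$.

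With $b_0=\langle u_0,w\rangle/\sqrt T$ and $b_l=\langle u_l,w\rangle$ for $l\ge1$, define
$$H(w)=\sum_{l=1}^T\kappa(b_{l-1}-b_l)+\frac\sigma2\|w\|^2,\qquad \Gamma(w)=1-\theta\Big(\frac{10}{\sqrt T}\sum_{l>T/2}b_l\Big).$$
We call the terms $\kappa(b_{l-1}-b_l)$ **links**, and $\Gamma$ the **gate**. Let
$$\Psi(\alpha)=\max_w\,[\sigma\alpha\langle u_0,w\rangle-H(w)],$$
where $w$ is unconstrained. By rotation invariance, $\Psi$ does not depend on the vectors $u_l$.

Many locks can share one unit ball if only one is active at a time.

**Lemma 3.5.** *Let $\alpha_1,\dots,\alpha_k:2B\to[0,1]$ have disjoint supports. Suppose that $h_i:2B\to\mathbb R$ and $\delta\alpha_i$ are $\delta$-regular, and that $\alpha_i=1$ wherever $h_i\ne0$. Let $\sigma=C_0\delta\le1$ for a large constant $C_0$. Take $k$ locks on separate variables $w_i$, with $w=(w_1,\dots,w_k)$ in the unit ball $W$. Put $H=\sum_iH_i(w_i)$ and*
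$$F(x,w)=\sum_{i=1}^k\big[\sigma\alpha_i(x)\langle u^i_0,w_i\rangle-\Psi(\alpha_i(x))+h_i(x)\Gamma_i(w_i)\big].$$
*Then $F$ and $H$ satisfy the hypotheses of Lemma 3.4, and $\max_{w\in W}[F(x,w)-H(w)]=\sum_ih_i(x)$.*

### 3.4 The Value Function

Let $n$ be large. Put $\beta=8\sqrt{\log n/n}$, and take an integer $1\le k\le\beta^{-1/4}$. Let $r=k^{-1/2}$, let $\delta$ be the power of two in $[8r\beta,16r\beta)$, and let $\Delta=100\delta$. For orthonormal $v_1,\dots,v_k\in\mathbb R^n$, write
$$t_i=\langle v_i,x\rangle,\qquad t=(t_1,\dots,t_k),\qquad \rho^2=\|x\|^2-\sum_it_i^2,\qquad \omega=\sqrt{\rho^2+r^2}-2r.$$
Let $\xi_0,\dots,\xi_k$ be independent, with density proportional to $e^{-1/(1-s^2)}$ on $(-1,1)$. Define
$$m(t_0,t)=\max\Big\{t_0,\ \max_{i\in[k]}(t_i-i\Delta)\Big\},\qquad M(t_0,t)=\mathbb E\,m\big((t_0,t)+\delta\xi\big).$$
Up to scaling, our value function is
$$U(x)=M(\omega,t).$$
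It is convex, because $\omega$ is convex in $x$ and $M$ is convex and non-decreasing in $t_0$. The wall $\omega$ makes it useless to explore much farther than $r$ from the span of the $v_i$.

We next define approximations of $U$ that ignore small coordinates. Let $Q_\sigma(s)$ equal $0$ for $|s|\le2\sigma$ and $s$ for $|s|\ge4\sigma$, interpolated linearly in between. Put
$$M_\sigma(t_0,t)=\mathbb E\,m\big(t_0+\sigma\xi_0,\ Q_\sigma(t_1+\sigma\xi_1),\dots,Q_\sigma(t_k+\sigma\xi_k)\big),$$
$$e=\sum_it_i^2\,\theta\Big(\frac{|t_i|}{4\beta}\Big),\qquad \omega_\sigma=\sqrt{\rho^2+e+\max(r,\sigma)^2}-2r,\qquad U_\sigma=M_\sigma(\omega_\sigma,t).$$
Finally, for $i\in[k]$, put
$$\alpha_i=\theta\Big(\frac{|U_\delta+i\Delta|}{20\delta}\Big),\qquad h_i=\alpha_i\cdot\big(M(\omega_\delta,t)-U_\delta\big),\qquad h_0=U-M(\omega_\delta,t).$$

**Lemma 3.6.** *With $\sigma$ ranging over $1/2,1/4,\dots,\delta$,*
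$$U=U_1+\sum_\sigma(U_\sigma-U_{2\sigma})+\sum_{i=1}^kh_i+h_0.$$
*Here $U_1$ is $1$-regular, $U_\sigma-U_{2\sigma}$ is $\sigma$-regular, and $h_0$ is $(\delta/k^2)$-regular. The functions $(\alpha_i,h_i)_{i\in[k]}$ satisfy the hypotheses of Lemma 3.5.*

Call $x$ **$i$-safe** if $\|x\|<2$ and $|t_j|<\beta\max(\rho,r)$ for all $j\ge i$. This is an open condition.

**Lemma 3.7.** *At an $i$-safe point, $\alpha_j=0$ for all $j>i$. Moreover, replacing $v_i,\dots,v_k$ by zero vectors does not change the values there of $U_\sigma$ for $\sigma\ge\delta$, of any $\alpha_j$, or of $h_j$ for $1\le j<i$.*

We will place each $h_i$ behind its own lock. Roughly, an algorithm must open lock $i$ to see $v_i$, and must know $v_i$ to start on lock $i+1$. Up to logarithms, there are $\varepsilon^{-2}$ locks, each of length $(\sqrt n/\varepsilon)^{1/2}$.

## 4 Smoothed Nested Gradient Descent Ascent

The lower bound suggests solving the inner problem accurately at a randomly perturbed outer strategy. Define
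$$V_\mu(x)=\max_{y\in Y}\min_{\lambda\in\Lambda}\Big[\mathcal L_x(y,\lambda)-\frac\mu2\|y\|^2+\frac\mu2\|\lambda\|^2\Big],$$
and let $(y_\mu(x),\lambda_\mu(x))$ be the unique saddle point.

**Algorithm 1 (Smoothed Nested GDA).** Set $s=\varepsilon/10$, $\mu=\varepsilon^2/(200\sqrt n)$, $\eta=\mu\varepsilon^2/10^4$, $S=\lceil900/\varepsilon^2\rceil$ and $x_1=0$. For $j=1,\dots,S$:

1. Draw $x'$ uniformly from $x_j+sB$.
2. Find $y\in Y$ with $\|y-y_\mu(x')\|\le\eta$ by accelerated proximal gradient ascent.
3. Set $\lambda=\Pi_\Lambda(-g(x',y)/\mu)$.
4. Set $x_{j+1}=\Pi_{(1-s)B}\big(x_j-S^{-1/2}\nabla_x\mathcal L_{x'}(y,\lambda)\big)$.

Return $\bar x=\frac1S\sum_{j\le S}x_j$.

**Theorem 4.1.** *Under Assumption 2.1, for every $\varepsilon\in(0,1)$, Algorithm 1 uses $O(n^{1/4}\varepsilon^{-3}\log(2n/\varepsilon))$ queries and returns an $\varepsilon$-optimal strategy with probability at least $2/3$. A further $O(\varepsilon^{-1/2})$ queries complete such a strategy to an $(\varepsilon,\varepsilon)$-Stackelberg equilibrium.*

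Together with Theorem 3.1, this determines the exponent of the dimension.

**Corollary 4.2.** *If $n^{-o(1)}\le\varepsilon\le c/\log n$, the randomized query complexity of finding an $\varepsilon$-optimal strategy under Assumption 2.1 is $n^{1/4+o(1)}$.*

## 5 Conclusion

We have measured the value of access to KKT multipliers in smooth min-max Stackelberg games with convex value functions. With a Lagrangian oracle, $O(1/\varepsilon)$ queries suffice. Without it, every bound polynomial in $1/\varepsilon$ must carry a factor $n^{1/4-o(1)}$, and smoothed nested GDA attains this exponent.

Three questions remain open. The exponent of $1/\varepsilon$ that accompanies $n^{1/4}$ lies between $5/2$ and $3$. Our lower bound does not cover fixed $\varepsilon$ as $n\to\infty$. It also does not cover jointly affine constraints.

## References

[1] D. Goktas, J. Zhao, A. Greenwald. Robust no-regret learning in min-max Stackelberg games. AAMAS 2022.

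[2] D. Goktas, A. Greenwald. Convex-concave min-max Stackelberg games. NeurIPS 2021; revised version, arXiv:2110.05192.

[3] D. Goktas, A. Prakash, A. Greenwald. Convex-concave zero-sum Markov Stackelberg games. arXiv:2401.12437.

[4] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim., 2004.

[5] Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program., 2021.

[6] I. Tsaknakis, M. Hong, S. Zhang. Minimax problems with coupled linear constraints: computational complexity and duality. arXiv:2110.11210.

[7] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806.

[8] Q. Wu, Z. Gu, J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233.

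[9] A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS 2016.

[10] L. Chen, J. Xu, J. Zhang. On finding small hyper-gradients in bilevel optimization: hardness results and improved analysis. COLT 2024.

[11] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.

[12] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS 2016.

[13] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS 2019.

[14] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS 2007.

[15] H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. NeurIPS 2021.

[16] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. J. Algorithms, 1986.

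[17] P. Tseng. Approximation accuracy, gradient methods, and error bound for structured convex optimization. Math. Program., 2010.

[18] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA 2005.

## Appendix A: Omitted Proofs

### Proof of Lemma 3.4

**The encoding.** Let $N=\lceil1/\sigma\rceil$. By [16], there is a multiset $A\subset\{\pm1\}^n$ of size $O(n^3)$ such that a uniformly random $a\in A$ has unbiased, 6-wise independent coordinates. For a unit vector $h$, the second moment of $\langle a,h\rangle$ is then $1$, and its fourth and sixth moments are at most $3$ and $15$.

View $\mathbb C^{A\times[N]}$ as a real Euclidean space with $\|z\|^2=\operatorname{avg}_{a,l}|z_{a,l}|^2$. Define
$$\varphi(x)_{a,l}=\exp\big(2\mathrm i\,l\arctan\langle a,x\rangle\big),\qquad \psi(u)=\varphi(u/N).$$
For $j\le3$, the $j$th derivative of $s\mapsto e^{2\mathrm il\arctan s}$ is $O(N^j)$. By Hölder's inequality and the moment bounds, the first three derivatives of $\psi$ are $O(1)$.

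We claim that, for a constant $c_0>0$,
$$\|\psi(u)-\psi(u')\|\ge c_0\min(1,\|u-u'\|)\qquad(u,u'\in2NB).\tag{1}$$
Let $x=u/N$, $x'=u'/N$ and $h=x-x'$. By the Paley–Zygmund inequality, $|\langle a,h\rangle|\ge\|h\|/2$ with probability at least $3/16$. By Chebyshev's inequality, each of $|\langle a,x\rangle|$ and $|\langle a,x'\rangle|$ exceeds $8$ with probability at most $1/16$. So for at least $1/16$ of the vectors $a$,
$$\|h\|/65\le2\,|\arctan\langle a,x\rangle-\arctan\langle a,x'\rangle|\le4\arctan8<2\pi-0.4.$$
The distance $\vartheta$ from this angle to $2\pi\mathbb Z$ is therefore at least $\|h\|/65$.

If $N\vartheta\le\pi$, then $|1-e^{\mathrm il\vartheta}|\ge2l\vartheta/\pi$ for all $l\le N$. Otherwise $N\ge2$ and $|\operatorname{avg}_le^{\mathrm il\vartheta}|\le(N\sin\frac\pi{2N})^{-1}\le2^{-1/2}$. In both cases,
$$\operatorname{avg}_l|1-e^{\mathrm il\vartheta}|^2=\Omega\big(\min(1,N\vartheta)^2\big).$$
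This proves (1). It follows also that $\|\psi'(u)h\|\ge c_0\|h\|$ on $2NB$.

**The decoder.** Let $\mathcal U$ be the open $c_1$-neighborhood of $\psi(NB)$, for a small constant $c_1$. Take $z\in\mathcal U$ and $u_0\in NB$ with $\|z-\psi(u_0)\|<c_1$.

By (1), every minimizer of $\frac12\|z-\psi(u)\|^2$ over $2NB$ lies within $2c_1/c_0<1$ of $u_0$. On that small ball, the Hessian is at least $c_0^2-O(c_1)\ge c_0^2/2$. Hence the minimizer $u(z)$ is unique, interior and continuous in $z$. It solves
$$\psi'(u)^*(\psi(u)-z)=0.$$
By the implicit function theorem, $u(z)$ is smooth. Differentiating this equation twice shows that its first two derivatives are $O(1)$.

On $\mathcal U$, put $D(z)=u(z)/N$ and
$$\chi(z)=\theta\Big(\frac{\|z-\psi(u(z))\|^2}{c_2^2}\Big)\,\theta\Big(\frac{\|u(z)\|-N}{c_2}\Big).$$
Set both to zero elsewhere. For a small constant $c_2$, the support of $\chi$ lies within $c_1/2$ of $\psi(NB)$. So $\chi$ is smooth everywhere, with first two derivatives $O(1)$. The first two derivatives of $D$ are $O(\sigma)$ on $\mathcal U$.

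For $x\in B$, we have $\chi=1$ near $\varphi(x)$, and
$$D(\varphi(x))=x,\qquad D'(\varphi(x))=(\varphi'(x)^*\varphi'(x))^{-1}\varphi'(x)^*.\tag{2}$$

**The game.** Let $Y=\{(z,w,\tau):|z_{a,l}|\le1,\ w\in W,\ 0\le\tau\le1\}$. The objective is $f=\Phi(z,w)-C_2\tau$, where
$$\Phi(z,w)=\chi(z)F(D(z),w)-H(w)-\tfrac12C_1\sigma(\|z\|^2-1).$$
By the chain rule, the gradient and Hessian of the first term are $O(\sigma)$, and its $ww$ block has norm at most $\sigma/2$. Since $H$ is $\sigma$-strongly convex, $\Phi$ is concave for a large constant $C_1$. Its gradient and Hessian are $O(1)$.

With $z_{a,0}=1$, define
$$R_{a,l}(x,z)=(1-\mathrm i\langle a,x\rangle)z_{a,l}-(1+\mathrm i\langle a,x\rangle)z_{a,l-1}.$$
The constraints are
$$\tau\pm\operatorname{Re}R_{a,l}\ge0,\qquad \tau\pm\operatorname{Im}R_{a,l}\ge0.$$
They are bilinear. Since $(1+\mathrm is)/(1-\mathrm is)=e^{2\mathrm i\arctan s}$, we have $R(x,\varphi(x))=0$. Thus $(\varphi(x),0,1)$ is a Slater point.

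On constraint values and multipliers, inner products and $\ell_p$ norms sum over the four types and average over $(a,l)$. This only rescales coordinates. Let $\Lambda=\{\lambda\ge0:\|\lambda\|_4\le C_3\}$, which has Euclidean radius $O(1)$.

For $\lambda\in\Lambda$, Hölder's inequality bounds the bilinear part of $\langle\lambda,g\rangle$ by
$$O\big(\|\lambda\|_4\,(\mathbb E\langle a,x\rangle^4)^{1/4}\,\|z\|\big)=O(\|x\|\|z\|).$$
Its linear part has norm $O(\|\lambda\|_2)$. Also $\|\nabla_xg\|=O(1)$, because $|z_{a,l}|\le1$. This gives Parts 2 and 3 of the assumption.

**The multipliers.** Fix $x\in B$, and let $w^*$ maximize $F(x,\cdot)-H$ over $W$. By (2),
$$p:=\nabla_z\Phi(\varphi(x),w^*)=\varphi'(x)h-C_1\sigma\varphi(x),$$
where $h=(\varphi'(x)^*\varphi'(x))^{-1}\nabla_xF(x,w^*)$ has norm $O(N^{-2})$. Starting from $\nu_{a,N+1}=0$, solve backwards
$$(1+\mathrm i\langle a,x\rangle)\nu_{a,l}-(1-\mathrm i\langle a,x\rangle)\nu_{a,l+1}=p_{a,l}.$$
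Then $\nabla_z\langle\nu,R\rangle=p$, and
$$|\nu_{a,l}|\le\sum_{l'}|p_{a,l'}|\le2N^2|\langle a,h\rangle|+2C_1.$$
Hence $\|\nu\|_4=O(1)$.

Let $\lambda$ consist of the positive and negative parts of $\operatorname{Re}\nu$ and $\operatorname{Im}\nu$, arranged so that $\langle\lambda,g\rangle=\|\lambda\|_1\tau-\langle\nu,R\rangle$. For large constants $C_2$ and $C_3$, we have $\|\lambda\|_1\le C_2$ and $\lambda\in\Lambda$. For every $y\in Y$,
$$\mathcal L_x(y,\lambda)\le\Phi(z,w)-\langle\nu,R(x,z)\rangle\le\Phi(\varphi(x),w^*).$$
The second inequality holds because the middle expression is concave and satisfies the first-order optimality conditions at $(\varphi(x),w^*)$. The feasible point $(\varphi(x),w^*,0)$ attains the bound. So $\lambda$ is an optimal multiplier, and the value is $F(x,w^*)-H(w^*)$. ∎

### Proof of Lemma 3.5

Consider one lock. The maximizer defining $\Psi(\alpha)$ is $w(\alpha)=(\nabla H)^{-1}(\sigma\alpha u_0)$. It is smooth and $1$-Lipschitz in $\alpha$, and $w(0)=0$. Since $\Psi(0)=0$ and $\Psi'=\sigma\langle u_0,w(\alpha)\rangle$, we get $|\Psi|,|\Psi'|,|\Psi''|\le\sigma$ on $[0,1]$.

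The point $w(1)$ minimizes $\frac\sigma2\|w-u_0\|^2+\sum_l\kappa(b_{l-1}-b_l)$. At $\frac12(u_0+T^{-1/2}\sum_{l\ge1}u_l)$, this expression equals $\sigma/4$. So at $w(1)$ we have $b_0\ge0.29/\sqrt T$ and, by Cauchy–Schwarz,
$$\sum_l|b_{l-1}-b_l|\le2\gamma T+\sqrt{T\sigma/2}\le0.09/\sqrt T.$$
Thus $b_l\ge0.2/\sqrt T$ for all $l$. It follows that $\Gamma(w(1))=1$ and $\nabla\Gamma(w(1))=0$.

Near any $x$, at most one summand of $F$ is non-zero. Hence $F$ is $\sigma$-regular, and $\|\nabla_w^2F\|=O(\delta)\le\sigma/2$ for large $C_0$. Also $\sigma I\preceq\nabla^2H\preceq5I$ and $\nabla H(0)=0$.

In particular, $F(x,\cdot)-H$ is concave. The point $(w_i(\alpha_i(x)))_{i\in[k]}$ has at most one non-zero block, so it lies in $W$. It is stationary, because $h_i(x)\ne0$ implies $\alpha_i(x)=1$. Its value is $\sum_ih_i(x)$. ∎

### Proof of Lemma 3.6

**Smoothing.** Let $P$ be $O(1)$-Lipschitz, and let $\pi$ be the density of $\xi_0$. Integration by parts gives
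$$\partial_h\partial_{h'}\,\mathbb EP(\cdot+\sigma\xi)=-\frac1\sigma\,\mathbb E\Big[\partial_hP(\cdot+\sigma\xi)\sum_ih'_i\frac{\pi'}{\pi}(\xi_i)\Big].$$
The variables $(\pi'/\pi)(\xi_i)$ are independent and centered, with finite variance. So the right side is $O(\|h\|\|h'\|/\sigma)$.

The function $m$ is $1$-Lipschitz in the maximum norm. The map $Q_\sigma$ is $2$-Lipschitz and moves points by at most $2\sigma$. Therefore $M_\sigma$ has gradient $O(1)$ and Hessian $O(1/\sigma)$, and $|M_\sigma-m|\le3\sigma$. Likewise $M$ has gradient $O(1)$ and Hessian $O(1/\delta)$, and $|M-m|\le\delta$.

**The wall.** We have $0\le e\le16k\beta^2$, $\|\nabla e\|=O(\beta\sqrt k)=O(r)$ and $\|\nabla^2e\|=O(1)$. Also $\|\nabla\rho^2\|=2\rho$ and $\|\nabla^2\rho^2\|\le2$. Hence $\omega_\sigma$ has gradient $O(1)$ and Hessian $O(1/\max(r,\sigma))$. Similarly $\omega$ has gradient $O(1)$ and Hessian $O(1/r)$. Since $\delta\le r$ and $\beta\le k^{-4}$,
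$$|\omega_\sigma-\omega_{2\sigma}|\le\sigma,\qquad |\omega_\delta-\omega|\le8k\beta^2/r\le\delta/k^2.$$

The chain rule now gives the stated regularity of $U_1$, $U_\sigma-U_{2\sigma}$ and $h_0$. It also shows that $h:=M(\omega_\delta,t)-U_\delta$, $\delta\alpha_i$ and $h_i=\alpha_ih$ are $\delta$-regular.

**The supports.** The $\alpha_i$ have disjoint supports because $\Delta=100\delta$. Suppose that $h(x)\ne0$. Then for some $\xi$, the maxima inside $M$ and $M_\delta$ differ. The larger one is attained at a coordinate $i\ge1$ that $Q_\delta$ changes, so it lies within $4\delta$ of $-i\Delta$.

Both this maximum and $U_\delta$ lie within $3\delta$ of $m(\omega_\delta,t)$. Thus $|U_\delta+i\Delta|\le10\delta$ and $\alpha_i(x)=1$. This proves that $h=\sum_{i\ge1}h_i$, and that $\alpha_i=1$ wherever $h_i\ne0$. The decomposition follows by telescoping. ∎

### Proof of Lemma 3.7

Let $x$ be $i$-safe. For $j\ge i$ we have $|t_j|<2\beta$. These coordinates contribute nothing to the sum in
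$$\rho^2+e=\|x\|^2-\sum_jt_j^2\big(1-\theta(|t_j|/4\beta)\big),$$
so the replacement does not change $\omega_\sigma$.

If $|t_j|\le\sigma$ for all $j\ge i$, then $Q_\sigma(t_j+\sigma\xi_j)=0$ both before and after the replacement. Otherwise $8r\beta\le\sigma<\beta\max(\rho,r)$, so $\rho>8r$ and $\sigma<\beta\rho$. In that case,
$$\omega_\sigma-\sigma\ge\rho/2>2\beta\rho\ge|t_j|+\sigma\qquad(j\ge i).$$
These coordinates then never attain the maximum, before or after the replacement. In both cases $U_\sigma$ is unchanged, and hence so is every $\alpha_j$.

If $\rho\le8r$, then $|t_i|\le\delta$. If $\rho>8r$, then $\omega_\delta>0$. Either way $U_\delta\ge-i\Delta-4\delta$, so $\alpha_j=0$ for $j>i$.

Finally, suppose that $1\le j<i$ and $\alpha_j(x)\ne0$. Then $|m(\omega_\delta,t)+j\Delta|\le23\delta$. In particular $\omega_\delta<0$, so $\rho<2r$ and $|t_l|\le\delta$ for $l\ge i$. Inside $M(\omega_\delta,t)$, the terms with $l\ge i$ are at most $2\delta-i\Delta$, before or after the replacement. The maximum is at least $-j\Delta-24\delta$, which is larger. So $h_j$ is unchanged. ∎

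### Proof of Theorem 3.1

**The game.** Apply Lemma 3.4 to the following pieces of $U$:

- $U_1$ and each $U_\sigma-U_{2\sigma}$, with $W=\{0\}$ and $H=0$.
- $\sum_{i\ge1}h_i$, through Lemma 3.5. Locks $1,\dots,k$ have length $T$, the largest even integer not exceeding $1/(20\sqrt{C_0\delta})$.
- $h_0$, through Lemma 3.5 at scale $\delta/k^2$. This uses a single lock, numbered $0$, with $\alpha\equiv1$ and length $kT$.

Note that $kT\le k/\sqrt\delta\le1/\beta\le\sqrt n$. There are $J=O(\log n)$ games in all.

Play these games side by side with a common $x$. Average their Lagrangians, and average the squared norms on the product spaces of inner strategies and of multipliers. All bounds remain $O(1)$. After rescaling $y$, $\lambda$ and $\mathcal L$ by constants, Assumption 2.1 holds and $V=c_3U/J$ for a constant $c_3>0$.

Draw $v_1,\dots,v_k$ as a uniformly random orthonormal family. Give every lock vector its own block of $n^2$ coordinates, and draw it independently and uniformly from the unit sphere of that block. The data $Y,g,\Lambda$ do not depend on these draws. The number of constraints and the dimension of $Y$ are polynomial in $n$.

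**A truncated oracle.** Consider an algorithm making $kT/2$ queries. Number them $q=(i-1)T/2+l$, with $i\in[k]$ and $0\le l<T/2$. The vectors *released* at query $q$ are:

- $v_1,\dots,v_{i-1}$ and all vectors of locks $1,\dots,i-1$;
- $u_0,\dots,u_l$ of lock $i$;
- $u_0,\dots,u_q$ of lock $0$.

The truncated oracle answers query $q$ using the formula for $f$ with every unreleased vector replaced by zero. The function $\Psi$ is left as it is.

Call query $q$ *good* if two conditions hold. First, all its $J$ decoded points are $i$-safe. Second, $|\langle u,w\rangle|<\gamma/2$ for the vectors $u$ of index at least $l$ in lock $i$, those of index at least $q$ in lock $0$, and all those in locks $i+1,\dots,k$. Here $w$ and $\gamma$ belong to the lock in question.

Near a good query, the following hold in both the true and the truncated formula. Every link involving an unreleased vector vanishes. The gates of locks $0,i,\dots,k$ vanish, since the argument of $\theta$ is below $1/2$. By Lemma 3.7, $\alpha_j=0$ for $j>i$, and all remaining terms agree. So the two oracles give the same answer to a good query.

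**All queries are good.** Run the algorithm against the truncated oracle. Each query then depends only on the algorithm's randomness and the vectors released earlier. We use the standard bound
$$\Pr\big(|\langle u,x\rangle|>s\|x\|\big)\le2e^{-ds^2/2}$$
for $u$ uniform on the unit sphere of $\mathbb R^d$.

Each lock vector in the definition of a good query is independent of that query. Since $\gamma\ge n^{-3/4}/40$, its condition fails with probability $e^{-\Omega(\sqrt n)}$.

For a decoded point $x$, let $x'$ be its component orthogonal to $v_1,\dots,v_{i-1}$. Condition on these vectors, the locks and the algorithm's randomness. Each $v_j$ with $j\ge i$ is then uniform on the unit sphere of a subspace of dimension at least $n/2$. So $|t_j|\le\beta\|x'\|/2$, except with probability $2n^{-4}$. If this holds for all $j\ge i$, then $\rho^2\ge(1-k\beta^2/4)\|x'\|^2$, and $x$ is $i$-safe. The same argument applies to the output $\hat x$ with $i=k$, since $v_k$ is never released.

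For large $n$, there are at most $n^2$ conditions. So with probability $1-o(1)$, all queries are good and $\hat x$ is $k$-safe. On this event, the true and truncated runs coincide, by induction on the queries.

**The error.** A $k$-safe output satisfies $U(\hat x)\ge-2\beta-k\Delta-\delta$. The unit vector $x^*=-r\sum_iv_i$ satisfies $U(x^*)\le-r+\delta$. Since $k\beta\le\beta^{3/4}\to0$, the difference is at least $r/2$ for large $n$. Hence
$$V(\hat x)-\min V>\frac{c_4}{\sqrt k\,\log n}$$
for a constant $c_4\in(0,1]$.

Take $k=\lfloor(c_4/(\varepsilon\log n))^2\rfloor$. For $n^{-1/16}\le\varepsilon\le c_4/\log n$ and large $n$, we have $1\le k\le\beta^{-1/4}$, and the error exceeds $\varepsilon$. The number of queries allowed is
$$kT/2=\Omega(k^{5/4}\beta^{-1/2})=\Omega\big(n^{1/4}\varepsilon^{-5/2}(\log n)^{-11/4}\big).\qquad∎$$

*Remark.* Assumption 2.1 controls $\nabla_yg$ only through the Lagrangian, and in these games $\|\nabla_yg\|$ can be of order $\sqrt n$. This is not the source of the hardness. Restrict the outer player to the points of $B$ with $|\langle a,x\rangle|\le4\sqrt{\log n}$ for all $a\in A$. Then $\|\nabla_yg\|=O(\sqrt{\log n})$. The uniformly random unit vector $x^*$ lies in this set with probability $1-o(1)$, so the same lower bound holds.

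### Proof of Theorem 3.2

Let $v$ be a uniformly random unit vector, and put $t=\langle v,x\rangle$. Let $\delta$ be the power of two in $[2\beta,4\beta)$. Redefine
$$U=t,\qquad U_\sigma=t\big(1-\theta(|t|/2\sigma)\big),\qquad h_0=t-U_\delta.$$
Then $U_1$ is $1$-regular, $U_\sigma-U_{2\sigma}$ is $\sigma$-regular, and $h_0$ is $\delta$-regular. For $\sigma\ge\delta$, the function $U_\sigma$ vanishes wherever $|t|<2\beta$.

Build the game as before, using only lock $0$, with $\alpha\equiv1$ and length $T=\Omega(\beta^{-1/2})$. Its value function $c_3t/J$ is linear. The truncated oracle releases one lock vector per query and never releases $v$.

The same concentration argument shows that, with probability $1-o(1)$, the gate vanishes near the first $T/2$ queries, and all decoded points and the output satisfy $|t|<2\beta$. On this event the two runs coincide. Since $\min_Bt=-1$, the error is $\Omega(1/\log n)$. ∎

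### Proof of Theorem 4.1

By Assumption 2.1, $V$ is $1$-Lipschitz and $|V_\mu-V|\le\mu/2$. Danskin's theorem, applied first in $\lambda$ and then in $y$, shows that $V_\mu$ is $C^1$, with
$$\nabla V_\mu(x)=\nabla_x\mathcal L_x(y_\mu(x),\lambda_\mu(x)).$$

**The inner loop.** The point $y_\mu(x')$ maximizes over $Y$ the sum of $f(x',\cdot)$ and a known $\mu$-strongly concave function. The function $f(x',\cdot)$ is concave, and its gradient is $1$-Lipschitz because $0\in\Lambda$.

For such composite problems, an accelerated proximal gradient method that queries only points of $Y$ has error $O(\|y_0-y_\mu\|^2/j^2)$ after $j$ queries from a starting point $y_0$ [17]. By strong concavity, $O(\mu^{-1/2})$ queries halve the distance to $y_\mu$. With restarts, Step 2 costs $O(\mu^{-1/2}\log(1/\eta))$ queries. Multiplying by $S$ gives the stated total.

Monotonicity of the projection gives
$$\mu\|\lambda-\lambda_\mu\|^2\le\langle\lambda-\lambda_\mu,\ g(x',y_\mu)-g(x',y)\rangle\le2\eta.$$
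The last step holds because $\langle\lambda-\lambda_\mu,g\rangle$ is a difference of two $1$-Lipschitz Lagrangians. By Part 3 of the assumption, the vector used in Step 4 is within $\eta+\sqrt{2\eta/\mu}\le\varepsilon/40$ of $\nabla V_\mu(x')$.

**The outer loop.** On $(1-s)B$, let $\bar V(x)$ and $\bar V_\mu(x)$ be the averages of $V$ and $V_\mu$ over $x+sB$. Then $\bar V$ is convex and $V\le\bar V\le V+s$. By the divergence theorem, as in [18],
$$\nabla(\bar V-\bar V_\mu)(x)=\frac ns\,\mathbb E\big[(V-V_\mu)(x+s\zeta)\,\zeta\big],$$
where $\zeta$ is uniform on the unit sphere. Since $\mathbb E|\langle\zeta,h\rangle|\le\|h\|/\sqrt n$, this vector has norm at most $\mu\sqrt n/(2s)=\varepsilon/40$.

Step 4 is therefore a projected stochastic gradient step on $\bar V$. Its gradient estimate has norm at most $1$ and conditional bias at most $\varepsilon/20$. Let $x^*$ minimize $V$. Telescoping $\|x_j-(1-s)x^*\|^2$ and using convexity gives
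$$\mathbb E\,V(\bar x)\le\bar V((1-s)x^*)+S^{-1/2}+\frac{\varepsilon}{10}\le\min V+2s+\frac\varepsilon{30}+\frac\varepsilon{10}=\min V+\frac\varepsilon3.$$
By Markov's inequality, $\bar x$ is $\varepsilon$-optimal with probability at least $2/3$.

Finally, run the accelerated method on $f(\bar x,\cdot)$ over the known convex set $\{y\in Y:g(\bar x,y)\ge0\}$. After $O(\varepsilon^{-1/2})$ queries, it returns a feasible $y$ with $V(\bar x)-\varepsilon\le f(\bar x,y)\le V(\bar x)$. ∎
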